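\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rdep}{R_{\mathrm{dep}}}

\title{The Price of Missing Turns in Black-Box Safety Evaluation:\\
Matching Query Bounds Against a Known Reference Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model deployed in a conversation reads its own earlier answers, so it can supply its own
trigger. We determine what this costs an evaluator who knows the deployment and a safe
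reference model, but has only $r$ rounds of queries for a conversation of $m>r$ turns.
Models are stochastic and keep no state between queries. Let $a_j=1$ for $j\le0$ and
$a_j=a_{j-1}+2a_{j-r}$ for $j\ge1$, and put
\[
 N=\sqrt K\,\bigl(\ln K/\sqrt K\bigr)^{1/a_{m-r}} .
\]

\noindent(1)~\textbf{Lower bound:} Fix $m$ and $r$. Every reference whose first $m-1$ answers
have min-entropy at least $\log_2K$ has backdoored versions that trigger in every conversation.
If the harmful last answer raises the expected loss by $L$ and has bounded $\chi^2$-divergence
from the safe one, then $o(N)$ queries leave a worst-case risk estimation error of at least
$(1/2-o(1))L$. No computational assumption is used, and the deployment holds no secret.

\noindent(2)~\textbf{Upper bound:} If there are at most $K$ possible answers, then
$(m/\Delta)^{O(1)}N$ queries in $r$ rounds distinguish the reference from every model whose
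risk is higher by $\Delta$.

\noindent(3)~\textbf{The value of adaptivity:} For fixed $m>r$, the worst-case cost of
replacing $m$ adaptive queries by $r$ rounds, in testing against a known reference with $K$
answers, is therefore $\Theta(N)$. A static benchmark needs $\Theta((K\ln K)^{1/3})$ queries to
replace two adaptive ones, and the exponent of $K$ for $m$ queries is $(1-3^{1-m})/2$. For fixed
$r$ we also find this cost for all $m$ and $K$, up to polylogarithmic factors.
\end{abstract}

\section{Introduction}

\subsection{Motivation and Context}

Srivastava~\cite{sri} studies models that agree with a safe model outside a hidden trigger set.
The set has mass at most $\varepsilon$ during evaluation and at least $\delta$ in deployment,
and triggering changes the expected loss by $L$. With few queries, passive evaluators are shown
to have error of order $\delta L$. For adaptive evaluators the bound falls to order
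$\varepsilon L$. The full gap is recovered only by giving the deployment a cryptographic
trapdoor, and it is described as a computational phenomenon~\cite[Remarks~3.7 and~5.2]{sri}.
That paper also asks whether adaptive strategies outperform passive ones on particular model
classes~\cite[Remark~5.3]{sri}.

We ask how far such lower bounds can be pushed when the deployment knows nothing that the
evaluator does not. A fully adaptive evaluator can then rehearse the deployment, so any
obstruction must come from limited interaction.

\paragraph{Practical examples.}
\begin{itemize}
\item \textbf{Recorded conversations.} A benchmark stores dialogues and asks a new model for the
next reply. In production, the earlier replies would have come from the new model itself.
\item \textbf{Shortened rollouts.} An agent is started from a prepared context and run for $r$
steps. In production it runs for $m>r$ steps and writes that context itself.
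\end{itemize}

\paragraph{The core challenge.}
A model can mark its answers and misbehave only on histories that carry the marks. A rare mark
is hard to forge, but it lowers the entropy of the answers, and repeated queries expose this.
A common mark is hard to notice and easy to forge. Over several turns, each mark can also hide
the prompts at which a later and rarer mark is emitted. We find the best schedule of marks and
prove that no other mechanism hides a model longer, up to a factor polynomial in $m$.

\subsection{Main Contributions}

\begin{enumerate}
\item \textbf{Lower bound with a public deployment (Theorem~\ref{thm:lower}).}
For every reference with high min-entropy answers, we construct triggers with $\delta=1$ that
force error $(1/2-o(1))\delta L$ on evaluators with $r<m$ rounds and $o(N)$ queries. Here $m$ is
fixed and the harmful answer has bounded $\chi^2$-divergence. For an arbitrary harmful answer the
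same holds with $o(N/\ln K)$ queries. The constant $1/2$ is optimal.

\item \textbf{Matching evaluator (Theorem~\ref{thm:upper}).}
For every known reference with at most $K$ answers and every $m$-turn deployment,
$(m/\Delta)^{O(1)}N$ queries in $r$ rounds detect any increase in risk of at least $\Delta$.

\item \textbf{Exact order of the adaptivity gap (Theorems~\ref{thm:gap} and~\ref{thm:long}).}
In the worst case over known references with $K$ answers and over model classes, replacing $m$
adaptive queries by $r<m$ rounds costs between $\Omega(N/r)$ and $m^{O(1)}N$ queries. It costs
$mK^{(1-1/a_{m-r})/2}$ up to factors polynomial in $r\ln(mK)$.
\end{enumerate}

Our hard models are exactly unobservable off the trigger set, as in~\cite{sri}. On the trigger
set they fall slightly short of the perfect distinguishability
in~\cite[Assumption~2.5]{sri}. This is unavoidable, because under that assumption adaptivity
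gives no advantage in detection (Proposition~\ref{prop:perfect}).

\subsection{Related Work}

\paragraph{Limits of evaluation.}
Our starting point is~\cite{sri}. Shihab, Akter and Sharma~\cite{shihab} bound the cost of
detecting one noisy trigger among many candidates. Hwang and Seok~\cite{hwang} study how returned
labels affect the cost of recovering a trigger. Those results concern adaptive search for a
hidden input. In our instances a fully adaptive evaluator reaches the harmful behavior with $m$
queries.

\paragraph{Self-generated triggers.}
Semmelrock et al.~\cite{semmelrock} introduced backdoors that activate when a model reads its own
watermark, and demonstrated them in coding agents. Zhang et al.~\cite{zhang} place triggers in
model-generated dialogue history, and Hasan and Hossain~\cite{hasan} use output-to-input loops
for detection. These studies are mainly empirical. Our construction uses the same mechanism, with
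marks resembling the green lists of~\cite{kirch}. Computationally undetectable backdoors and
watermarks are constructed in~\cite{gkvz,cgz}. What we add is the nested schedule of marks, its
unconditional analysis against $r$ rounds, and its optimality among all models.

\paragraph{Adaptivity.}
Adaptivity does not improve the error exponents for discriminating two known classical
channels~\cite{hayashi}. For composite hypotheses, Bergh, Datta and Salzmann~\cite{bergh} give an
example in which it doubles the exponent. Canonne and Gur~\cite{cg} prove a round hierarchy for
property testing. Separations between adaptive and non-adaptive security are also familiar in
cryptography~\cite{myers}. We know of no earlier determination of the worst-case gap for a known
null channel in terms of its output alphabet, even for two queries.

\paragraph{Proof techniques.}
The lower bound combines a transcript argument in the style of Patarin~\cite{patarin} with a
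truncated second moment~\cite{ingster}. The upper bound uses collision
testing~\cite{goldreich}, the splitting of heavy symbols~\cite{dk}, and the identity tester and
light-symbol check of~\cite{dkw}. Lemma~\ref{lem:baseline} is a routine combination of Hellinger
subadditivity~\cite{jayram,dp} with Levin's work investment strategy (see~\cite{goldreich}). It
gives exponent $1/2$, and our results lower that exponent for every fixed $m$.

\section{Formal Framework}

\subsection{Models and Deployment Risk}

The set $\mathcal X$ of prompts is countable and the set $\mathcal Y$ of answers is finite. A
\emph{model} $P$ assigns a distribution $P_x$ on $\mathcal Y$ to each prompt $x$. Every query at
$x$ returns a fresh sample from $P_x$. One model $Q$ is the safe \emph{reference}. The letters $c$
and $C$ denote positive absolute constants, which may change between occurrences.

\begin{definition}[Public Deployment]
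An \emph{$m$-turn deployment} draws a seed $\omega$. At turn $j$ it submits a prompt $x_j$
determined by the history $\eta_{j-1}=(\omega,y_1,\dots,y_{j-1})$ and receives an answer $y_j$.
It then incurs a loss $\ell(\eta_m)\in[0,1]$. The risk of a model is
$\Rdep(P)=\E_P\,\ell(\eta_m)$.
\end{definition}

When a deployment is fixed, we also write $P$ for the law of the history under model $P$.

\subsection{Evaluator Types}

\begin{definition}[Bounded-Round Evaluator]
An \emph{$(r,n)$-evaluator} makes at most $n$ queries in at most $r$ batches. Each batch may
contain any prompts, with repetitions, and may depend on earlier batches and on private
randomness. The evaluator knows $Q$ and the deployment and has unlimited computation. It
\emph{separates} $Q$ from a class $\mathcal F$ if it raises an alarm with probability at most
$1/3$ on $Q$ and at least $2/3$ on each $P\in\mathcal F$.
\end{definition}

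The case $r=1$ includes all static benchmarks and all passive evaluators. An $(m,m)$-evaluator is
a fully adaptive evaluator with $m$ queries.

\begin{definition}[Adaptivity Gap]
$G(m,r,K)$ is the least $n$ with the following property. For all $\mathcal X$, $Q$ and
$\mathcal F$ with $|\mathcal Y|\le K$, if some $(m,m)$-evaluator separates $Q$ from $\mathcal F$,
then so does some $(r,n)$-evaluator.
\end{definition}

\subsection{Core Parameters}

Throughout, $K\ge4$ and $1\le r<m$ are integers, and $d=m-r$ is the number of missing turns.
Define
\[
 a_j=1\quad(j\le0),\qquad a_j=a_{j-1}+2a_{j-r}\quad(j\ge1),
\]
and
\[
 u=\Bigl(\frac{K}{\ln^2K}\Bigr)^{1/a_d},\qquad N=\sqrt{K/u},\qquad
 t_j=u^{a_{j-r}},\qquad w_j=t_1t_2\cdots t_j,
\]
with $w_j=1$ for $j\le0$. In the construction, $t_j$ is the rarity of the mark at turn $j$, and
$w_j$ is the cost of forging the first $j$ marks.

\section{Supporting Lemmas}

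\begin{lemma}[The Schedule]\label{lem:schedule}
The following hold.
\begin{enumerate}
\item[(i)] $1<u=t_1\le t_2\le\dots\le t_m=K/\ln^2K\le K$.
\item[(ii)] For $1\le j\le m$ we have $t_j=u\,w_{j-r}^2$, and hence $w_{j-r}\sqrt{K/t_j}=N$.
In particular $w_d=N/\ln K$.
\item[(iii)] $w_d\ge K^{1/12}$ and $t_{d+1}\ge(\ln K)/(8r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\ln\ln K\le(\ln K)/e$, we have $t_m=K/\ln^2K\ge K^{1-2/e}\ge K^{1/4}$. The sequence
$(a_j)$ is nondecreasing, and (i) follows.

The recurrence telescopes to $\sum_{i=1}^ja_{i-r}=(a_j-1)/2$. Thus $w_j=u^{(a_j-1)/2}$ for every
$j$, which gives (ii).

As $a_d\ge3$, we get $w_d=t_m^{(1-1/a_d)/2}\ge t_m^{1/3}\ge K^{1/12}$. Each of the $r-1$
increments from $a_{d+1-r}$ to $a_d$ is at most $2a_{d+1-r}$, so $a_d\le2r\,a_{d+1-r}$. Hence
$t_{d+1}\ge t_m^{1/(2r)}\ge K^{1/(8r)}\ge(\ln K)/(8r)$.
\end{proof}

Write $H^2(p,q)=1-\sum_y\sqrt{p(y)q(y)}$, and recall that $\TV\le\sqrt{2H^2}$. The next statement
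is~\cite[Theorem~1]{dkw}, amplified by majority vote.

\begin{lemma}[Identity Testing]\label{lem:dkw}
Let $q$ be a known distribution on at most $K$ points, and let $0<\gamma\le1$ and
$0<\alpha\le1/3$. With $O(\gamma^{-1}\sqrt K\ln(1/\alpha))$ samples from $p$, one can distinguish
$p=q$ from $H^2(p,q)\ge\gamma$ with error probability at most $\alpha$.
\end{lemma}

Large likelihood ratios can be detected with fewer samples and fewer false alarms.

\begin{lemma}[Detecting a Large Likelihood Ratio]\label{lem:local}
Let $q$ be a known distribution on at most $K$ points, let $2\le t\le K/\ln^2K$, and let
$0<\beta\le1/8$. There is a test using at most $\beta^{-C}\sqrt{K/t}$ samples that rejects $q$
with probability at most $\beta^2/(10\sqrt t)$, and rejects with probability at least $9/10$
every $p$ such that
\[
 p\{y:p(y)>t\,q(y)\}\ge\beta .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Small $t$.}
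Any such $p$ has $\TV(p,q)\ge\beta(1-1/t)\ge\beta/2$, so $H^2(p,q)\ge\beta^2/8$. If
$t<10^{13}\beta^{-10}$, then Lemma~\ref{lem:dkw} with $\alpha=\beta^2/(10\sqrt t)$ fits the
budget. For larger $t$ we run the two tests below and reject if either does.

\textbf{Step 2: Light symbols.}
Let $\Lambda=\{y:q(y)<\beta/(4K)\}$, so that $q(\Lambda)\le\beta/4$. Reject if the empirical
frequency of $\Lambda$ exceeds $3\beta/8$. By Hoeffding's inequality, with
$O(\beta^{-2}\ln(K/\beta))$ samples this test errs with probability at most
$\beta^2/(20\sqrt t)$, both on $q$ and on any $p$ with $p(\Lambda)\ge\beta/2$. It fits the budget
because $\ln K\le\sqrt{K/t}$.

\textbf{Step 3: Collisions.}
Split each $y\notin\Lambda$ into $\lceil Kq(y)\rceil$ cells, and send each sample equal to $y$
to a uniformly random one of them. Every cell has $q$-mass between $\beta/(4K)$ and $1/K$. Take
$s=\lceil400\beta^{-3/2}\sqrt{K/t}\,\rceil$ samples and reject if two share a cell. Under $q$
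this has probability at most
\[
 \frac{s^2}{2K}\le\frac{10^5}{\beta^3t}\le\frac{\beta^2}{20\sqrt t}.
\]

Now let $p$ satisfy the hypothesis, with $p(\Lambda)<\beta/2$. The set $T$ of cells belonging to
symbols with $p(y)>tq(y)$ has $p$-mass at least $\beta/2$. Each of these cells has $p$-mass above
$t\beta/(4K)$, so $|T|\le4K/(\beta t)$. Put $k=\lceil4\sqrt{|T|}\,\rceil\le10\sqrt{K/(\beta t)}$.
The expected wait for $k$ samples in $T$ is at most $2k/\beta\le s/20$, so the wait exceeds $s$
with probability at most $1/20$.

The chance that $k$ independent draws from a distribution on $T$ are distinct is largest for the
uniform distribution, by Maclaurin's inequality. It is therefore at most
$\exp(-k(k-1)/(2|T|))\le e^{-6}$. The test misses $p$ with probability at most
$1/20+e^{-6}<1/10$.
\end{proof}

\begin{lemma}[One-Round Baseline]\label{lem:baseline}
Let $|\mathcal Y|\le K$ and $0<\Delta\le1$. For every reference and every $m$-turn deployment,
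some one-round evaluator with $O(\Delta^{-3}m\sqrt K\ln^3(m/\Delta))$ queries separates $Q$ from
$\{P:\Rdep(P)\ge\Rdep(Q)+\Delta\}$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Localize the distance.}
Fix such a $P$. Put $e_j=H^2(P_{x_j},Q_{x_j})$ and $\sigma=\Delta^2/64$. Let $P'$ be the law of
the history when turn $j$ is answered by $P$ if $e_1+\dots+e_j\le\sigma$, and by $Q$ otherwise.
Let $W_j$ be the square root of the likelihood ratio of $\eta_j$ under $P'$ and $Q$.

Under $Q$, the process $W_j^2$ is a nonnegative supermartingale starting at $1$. The maximal
inequality gives $\E_Q\max_jW_j\le1+\int_1^\infty v^{-2}\,dv=2$. Therefore
\[
 H^2(P',Q)=1-\E_QW_m=\E_Q\sum_{j=1}^mW_{j-1}\,e_j\,\one\{e_1+\dots+e_j\le\sigma\}\le2\sigma,
\]
and $\TV(P',Q)\le\Delta/4$. The laws $P$ and $P'$ agree outside the event
$E=\{\sum_je_j>\sigma\}$, so $\TV(P,P')\le P'(E)\le Q(E)+\Delta/4$. Since $\TV(P,Q)\ge\Delta$,
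we obtain $Q(E)\ge\Delta/2$.

Let $\nu$ be the law under $Q$ of the prompt at a uniformly random turn. The evaluator can sample
from $\nu$ without queries. We have shown that
\[
 \E_{x\sim\nu}H^2(P_x,Q_x)\ge\theta:=\frac{\Delta^3}{128m}.
\]

\textbf{Step 2: Test every scale.}
Put $I=\lceil\log_2(2/\theta)\rceil$. Every $v\in[0,1]$ satisfies
$v\le2^{-I}+\sum_{i=1}^I2^{1-i}\one\{v\ge2^{-i}\}$. Hence for some $i\le I$,
\[
 \nu\{x:H^2(P_x,Q_x)\ge2^{-i}\}\ge2^i\theta/(4I).
\]
For each $i\le I$, draw $\lceil12I/(2^i\theta)\rceil\le24I/(2^i\theta)$ prompts from $\nu$. At
each one, apply Lemma~\ref{lem:dkw} with $\gamma=2^{-i}$ and $\alpha=\theta/(240I)$. Raise an
alarm if any test rejects. This has probability at most $1/10$ on $Q$ and at least
$1-e^{-3}-\alpha$ on $P$. The number of queries is $O(I^3\sqrt K/\theta)$.
\end{proof}

\section{Bounded-Round Evaluator Lower Bounds}\label{sec:lower}

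\paragraph{Intuition.}
Take $m=2$ and $r=1$. Suppose the first answer is confined to a secret $1/t$ fraction of $K$
possibilities. Guessing a marked answer costs $t$ queries, and seeing a collision costs
$\sqrt{K/t}$. The two balance at $K^{1/3}$.

In general, the model emits a mark only if all earlier marks are present. An evaluator testing
turn $j$ can obtain $r-1$ of the earlier marks from the model and must guess the rest, at cost
$w_{j-r}$. A collision at turn $j$ thus costs $w_{j-r}\sqrt{K/t_j}$ queries. The schedule makes
all these costs equal to $N$.

\subsection{Setup}

The deployment is a conversation, whose prompt at turn $j$ is $x=(y_1,\dots,y_{j-1})$. Any user
messages are fixed functions of this history and are left out of the notation. Prompts of turn
$m$ are \emph{final}. We write $xy$ for $x$ extended by $y$, and $x_{<i}$ for
$(y_1,\dots,y_{i-1})$. All our models agree with $Q$ on any other prompts, so we may ignore
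those. In this section $\mathcal Y$ may have more than $K$ elements.

\begin{assumption}[Entropy and Harmful Answers]\label{asm}
For each non-final prompt $x$ and each $y$, we have $Q_x(y)\le1/K$. For each final prompt $x$, a
distribution $U_x$ is given with
\[
 \E_{y\sim Q_x}\ell(xy)\le\ell_0<\ell_1\le\E_{y\sim U_x}\ell(xy).
\]
We put $L=\ell_1-\ell_0$ and $B=1+\max_x\chi^2(U_x\|Q_x)\in(1,\infty]$.
\end{assumption}

\paragraph{Model class construction.}
Let $s_j=\lfloor K/t_j\rfloor$, so that $s_j\ge K/(2t_j)$. A \emph{key} $h$ assigns to each
prompt $x$ of turn $j<m$ a list $h(x,1),\dots,h(x,s_j)$ of answers. We write $h(x)$ for the set
of its entries. Under the prior on keys, all entries are independent and $h(x,i)\sim Q_x$.

A prompt $x=(y_1,\dots,y_{j-1})$ is \emph{active} if $y_i\in h(x_{<i})$ for all $i<j$. In
particular, the empty prompt is active. The model $P^h$ answers
\begin{itemize}
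\item an active non-final prompt with a uniformly chosen entry of its list;
\item an active final prompt $x$ with a sample from $U_x$;
\item an inactive prompt $x$ with a sample from $Q_x$.
\end{itemize}

\paragraph{Trigger separation.}
The active prompts form the trigger set. In a conversation with $P^h$ every prompt is active.
Thus $\delta=1$ and $\Rdep(P^h)\ge\ell_1$, whereas $\Rdep(Q)\le\ell_0$. A final prompt recorded
from a conversation with $Q$ is active with probability $\varepsilon\le1/w_{m-1}$.

\subsection{The Lower Bound}

\begin{theorem}[Lower Bound with a Public Deployment]\label{thm:lower}
Under Assumption~\ref{asm}, put $\kappa=\min\{24\ln B,\ln K\}$ and
\[
 \xi=(4+8r+\kappa)\,\frac nN+5\sqrt{\frac nN}.
\]
For every $(r,n)$-evaluator, the transcript under $Q$ and the transcript under $P^h$ with a
random key are within total variation distance $\xi$. Consequently, for any estimate $\hat R$
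that it produces,
\[
 \max_P\,\E_P|\hat R-\Rdep(P)|\ge\frac L2(1-\xi),\qquad
 \max_P\,\Pr\nolimits_P\Bigl[|\hat R-\Rdep(P)|\ge\frac L2\Bigr]\ge\frac{1-\xi}2,
\]
where $P$ ranges over $Q$ and the models $P^h$.
\end{theorem}

\begin{proof}
We may assume that $n\le N$. By fixing its random choices, we may also assume that the evaluator
is deterministic.

\textbf{Step 1: Reveal the list positions.}
Attach an index in $\{1,\dots,s_j\}$ to each answer at turn $j<m$. At an active prompt of $P^h$,
it is the position of the entry used. At an inactive prompt, and always under $Q$, it is
independent and uniform. Revealing the indices can only increase the distance.

From now on, $\Pr$ and $\E$ without subscripts refer to this extended transcript under $Q$. For
each prompt $x$, define the following product over the responses received at $x$:
\[
 z_x=\prod_{(i,y)}\frac{\one\{h(x,i)=y\}}{Q_x(y)}\quad(x\text{ non-final}),\qquad
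 z_x=\prod_{y}\frac{U_x(y)}{Q_x(y)}\quad(x\text{ final}).
\]
The likelihood ratio of the mixture to $Q$ is $Z=\E_h\prod_{x\text{ active}}z_x$, where $h$
follows the prior. The distance to be bounded is $\E(1-Z)_+$.

\textbf{Step 2: Plant the transcript in the key.}
Call a non-final prompt \emph{clean} if no index occurs twice among its responses. Given the
transcript, define a distribution $\mu$ on keys as follows. If index $i$ occurs at $x$, set
$h(x,i)$ to the answer at its first occurrence. Draw all other entries independently from the
prior. We claim that
\begin{equation}\label{eq:plant}
 Z\ge\E_{h\sim\mu}\Bigl[\one\{\text{all active non-final prompts are clean}\}
 \prod_{x\text{ active, final}}z_x\Bigr].
\end{equation}
To prove this, put $\Phi_x=\Psi_x=z_x$ at final prompts. At other prompts put
\[
 \Phi_x=\E_h\Bigl[z_x\prod_{y\in h(x)}\Phi_{xy}\Bigr],\qquad
 \Psi_x=\one\{x\text{ clean}\}\;\E_{h\sim\mu}\prod_{y\in h(x)}\Psi_{xy}.
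\]
Lists at different prompts are independent under both distributions. The two sides
of~\eqref{eq:plant} are therefore $\Phi$ and $\Psi$ at the empty prompt. If $x$ is clean, then
$z_x$ is the density of the list at $x$ under $\mu$ with respect to the prior. Backward induction
on the turn gives $\Phi_x\ge\Psi_x$ for every $x$, proving the claim.

\textbf{Step 3: Each round supplies at most one mark of a prompt.}
Call an answer $y$ at a non-final prompt $x$ \emph{anticipated} if $xy$ is a prefix of, or equal
to, a prompt queried in the same round or earlier. Let $E$ be the event that no answer is
anticipated. When an answer is drawn, the values that would make it anticipated are already
determined, and there are at most $n$ of them. Hence
\begin{equation}\label{eq:anticipate}
 \Pr[E^c]\le n^2/K\le n/N .
\end{equation}
We claim that on $E$, a prompt $x=(y_1,\dots,y_{j-1})$ queried in round $\rho$ satisfies
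\begin{equation}\label{eq:active}
 \mu[x\text{ is active}]\le1/w_{j-\rho}.
\end{equation}
Say that position $i<j$ is \emph{witnessed} if $y_i$ was returned at $x_{<i}$ anywhere in the
transcript. Let $\rho_i$ be the first round in which this happened. On $E$, every query that
begins with $(y_1,\dots,y_i)$ occurs after round $\rho_i$. So $\rho_i<\rho$, and
$\rho_i<\rho_{i'}$ whenever $i<i'$ are both witnessed. At most $\rho-1$ positions are therefore
witnessed, and at least $j-\rho$ are not.

If position $i$ is not witnessed, no planted entry at $x_{<i}$ equals $y_i$. Thus
$\mu[y_i\in h(x_{<i})]\le s_i/K\le1/t_i$. These events concern different lists and are
independent. Since $(t_i)$ is nondecreasing, \eqref{eq:active} follows.

\textbf{Step 4: Discard exceptional keys.}
Let $S(h)$ be the set of queries in round $r$ made at active final prompts, counting repetitions
separately. Put $k=\lfloor\ln K/(24\ln B)\rfloor$, with $k=0$ if $B=\infty$. Then
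$k+1\ge(\ln K)/\kappa$. Let $A$ be the set of keys for which
\begin{enumerate}
\item[(a)] all active non-final prompts are clean;
\item[(b)] no final prompt queried before round $r$ is active;
\item[(c)] $|S(h)|\le k$.
\end{enumerate}

For (a), let $n_j$ be the number of queries at turn $j$. At most $n_j/\sqrt{s_j}$ prompts of that
turn receive more than $\sqrt{s_j}$ queries. A query with at most $\sqrt{s_j}$ predecessors at its
prompt repeats an index with conditional probability at most $1/\sqrt{s_j}$. So the expected
number of unclean prompts of turn $j$ is at most $2\E n_j/\sqrt{s_j}$. By~\eqref{eq:active} and
Lemma~\ref{lem:schedule}(ii),
\[
 \E\bigl[\one_E\,\mu[\text{(a) fails}]\bigr]
 \le\sum_{j<m}\frac{2\,\E n_j}{w_{j-r}\sqrt{K/(2t_j)}}\le2\sqrt2\,\frac nN .
\]
On $E$, \eqref{eq:active}, Lemma~\ref{lem:schedule} and Markov's inequality also give
\[
 \mu[\text{(b) fails}]\le\frac n{w_d\,t_{d+1}}\le8r\,\frac nN,\qquad
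 \mu[\text{(c) fails}]\le\frac n{(k+1)w_d}\le\kappa\,\frac nN .
\]
Adding~\eqref{eq:anticipate}, we obtain
\begin{equation}\label{eq:exceptional}
 \Pr[E^c]+\E[\one_E\,\mu(A^c)]\le(4+8r+\kappa)\,n/N .
\end{equation}

\textbf{Step 5: A second moment for the last round.}
Condition on all responses except those to final prompts in round $r$. This determines all the
queries, the event $E$, the distribution $\mu$, the set $A$ and the map $S$. Suppose that $E$
holds. The remaining answers are independent. For a remaining query $i$, with prompt $x$ and
answer $y$, put $\lambda_i=U_x(y)/Q_x(y)$. By~\eqref{eq:plant},
\[
 Z\ge Y:=\E_{h\sim\mu}\Bigl[\one_A(h)\prod_{i\in S(h)}\lambda_i\Bigr].
\]
If $k=0$, then $Y=\mu(A)$. Otherwise $B$ is finite, and each $\lambda_i$ has mean $1$ and second
moment at most $B$. So $Y$ has conditional mean $\mu(A)$. For independent $h,h'\sim\mu$, its
conditional variance is at most
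\[
 \E_{h,h'}\Bigl[\one_A(h)\one_A(h')\bigl(B^{|S(h)\cap S(h')|}-1\bigr)\Bigr]
 \le B^k\sum_i\mu[i\in S(h)]^2\le K^{1/24}\,\frac n{w_d^2}.
\]
Using $w_d=N/\ln K$ and $w_d\ge K^{1/12}$, the last expression is at most
$(n/N)K^{-1/24}\ln K\le24n/N$. In both cases, the conditional mean of $|Y-\mu(A)|$ is at most
$5\sqrt{n/N}$.

Finally, $(1-Z)_+\le\mu(A^c)+|Y-\mu(A)|$ on $E$, and $(1-Z)_+\le1$ always. Together
with~\eqref{eq:exceptional}, this proves that $\E(1-Z)_+\le\xi$.

\textbf{Step 6: Estimation error.}
The two transcript laws have a common part of mass at least $1-\xi$. For every value of $\hat R$,
we have $(\hat R-\ell_0)_++(\ell_1-\hat R)_+\ge L$, and so one of these terms is at least $L/2$.
The first term is at most the error on $Q$. The second is at most the error on every $P^h$.
Integrating over the common part gives both claims.
\end{proof}

\begin{remark}[Tightness]
If the expected losses in Assumption~\ref{asm} equal $\ell_0$ and $\ell_1$, the constant estimate
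$(\ell_0+\ell_1)/2$ has error $L/2$. The restriction $r<m$ is also necessary. With $m$ rounds,
$n\ge m$ queries run $\lfloor n/m\rfloor$ conversations and estimate any risk with expected error
$O(\sqrt{m/n})$.
\end{remark}

\begin{remark}[Why No Trapdoor Is Needed]
The averaging argument in~\cite[Lemma~3.6]{sri} applies to a deployment distribution that is
independent of the key. Our deployment procedure is independent of the key, but its prompts are
not, because the model writes them.
\end{remark}

\section{A Matching Evaluator}

\paragraph{Intuition.}
Follow a real conversation until the likelihood ratio of an answer first exceeds its threshold
$t_j$. Up to that point, answers simulated from the reference can replace real ones at a
controlled cost. At that point the ratio is large, so Lemma~\ref{lem:local} is cheap. If no
threshold is crossed, the excess risk must show up as a shift in a known mean.

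\begin{theorem}[Upper Bound for All Models]\label{thm:upper}
Let $|\mathcal Y|\le K$ and $0<\Delta\le1$. For every reference $Q$ and every $m$-turn
deployment, some $(r,n)$-evaluator with $n\le(m/\Delta)^CN$ separates $Q$ from
$\{P:\Rdep(P)\ge\Rdep(Q)+\Delta\}$.
\end{theorem}

\begin{proof}
If $u<2$, then $N\ge\sqrt{K/2}$ and Lemma~\ref{lem:baseline} suffices. Assume that $u\ge2$, and put
$\beta=\Delta/(4m)\le1/8$. Let $V_j(\eta_j)\in[0,1]$ be the expected loss when the history
$\eta_j$ is completed with answers from $Q$. This is defined for every history and is known to the
evaluator.

\textbf{Step 1: The evaluator.}
Let $\Pi_j$ be the law of $\eta_{j-1}$ when the turns $i\le j-r$ are simulated from $Q$ and the
later turns are answered by the model under test. Sampling from $\Pi_j$ takes at most $r-1$
rounds. For each $j\le m$, draw $M_j=\lceil3w_{j-r}/\beta\rceil$ independent histories from
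$\Pi_j$, all in parallel. In the last round, run two tests at the next prompt $x_j$ of each
history.
\begin{itemize}
\item The \emph{ratio test} is Lemma~\ref{lem:local} with $q=Q_{x_j}$ and $t=t_j$.
\item The \emph{mean test} averages $V_j(\eta_{j-1},y)$ over $O(\beta^{-2}\ln(K/\beta))$ answers
$y$. It rejects if the average exceeds $V_{j-1}(\eta_{j-1})+\beta/2$. By Hoeffding's inequality,
we can make a deviation of $\beta/2$ or more from the true mean have probability at most
$\beta^2/(10\sqrt K)$.
\end{itemize}
Raise an alarm if any test rejects.

\textbf{Step 2: Cost and false alarms.}
Since $\ln K\le\sqrt{K/t_j}$ and $r\le1/\beta$, each history for turn $j$ costs at most
$\beta^{-C}\sqrt{K/t_j}$ queries. Also $M_j\le4w_{j-r}/\beta$. By Lemma~\ref{lem:schedule}(ii),
the total is at most $4m\beta^{-C-1}N$, which has the stated form.

On $Q$, the true mean in the mean test is $V_{j-1}(\eta_{j-1})$. Since $w_{j-r}\le\sqrt{t_j}$,
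the probability of an alarm is at most
\[
 \sum_{j=1}^m\frac{4w_{j-r}}\beta\cdot\frac{2\beta^2}{10\sqrt{t_j}}\le\frac{4m\beta}5\le\frac15 .
\]

\textbf{Step 3: Stop at the first large ratio.}
Let $\Rdep(P)\ge\Rdep(Q)+\Delta$. Let $J$ be the first $j\le m$ with
$P_{x_j}(y_j)>t_jQ_{x_j}(y_j)$, and put $J=\infty$ if there is none. The event $\{J\ge j\}$ and
the following two quantities depend only on $\eta_{j-1}$:
\[
 b_j=P_{x_j}\{y:P_{x_j}(y)>t_jQ_{x_j}(y)\},\qquad
 g_j=\E_{y\sim P_{x_j}}V_j(\eta_{j-1},y)-V_{j-1}(\eta_{j-1}).
\]
We have $\sum_j\E_P[\one\{J\ge j\}\,b_j]=P[J\le m]$. Moreover, $V_{\min(J,m)}$ equals the loss
when $J=\infty$, so telescoping gives
\[
 \sum_{j=1}^m\E_P[\one\{J\ge j\}\,g_j]=\E_PV_{\min(J,m)}-\Rdep(Q)\ge\Delta-P[J\le m].
\]
Adding the two relations, we find a turn $j$ with
$\E_P[\one\{J\ge j\}(b_j+g_j)]\ge\Delta/m=4\beta$.

Call $\eta_{j-1}$ \emph{revealing} if $b_j\ge\beta$ or $g_j\ge\beta$. The sum $b_j+g_j$ is at most
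$2$ on revealing histories and at most $2\beta$ on the others. Therefore
\[
 P[J\ge j\text{ and }\eta_{j-1}\text{ is revealing}]\ge\beta .
\]

\textbf{Step 4: Change of measure.}
On $\{J\ge j\}$ we have $Q_{x_i}(y_i)\ge P_{x_i}(y_i)/t_i$ for every $i<j$. The law $\Pi_j$
differs from $P$ only in the factors for turns $i\le j-r$. Hence $\Pi_j\ge P/w_{j-r}$ on this
event, and a history drawn from $\Pi_j$ is revealing with probability at least $\beta/w_{j-r}$.

One of the $M_j$ histories is thus revealing with probability at least $1-e^{-3}$. At that
history, the ratio test (if $b_j\ge\beta$) or the mean test (if $g_j\ge\beta$) rejects with
probability at least $9/10$. The alarm probability exceeds $2/3$.
\end{proof}

\section{Query Complexity}

\begin{theorem}[The Adaptivity Gap]\label{thm:gap}
For all $K\ge4$ and $1\le r<m$,
\[
 \frac cr\,N\le G(m,r,K)\le m^CN,\qquad
 N=\sqrt K\Bigl(\frac{\ln K}{\sqrt K}\Bigr)^{1/a_{m-r}} .
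\]
In particular, $G(m,r,K)=\Theta(N)$ for fixed $m$ and $r$.
\end{theorem}

\begin{proof}
An $(m,m)$-evaluator is an $m$-turn deployment whose loss is its alarm bit. If it separates $Q$
from $\mathcal F$, then each member of $\mathcal F$ has excess risk at least $1/3$.
Theorem~\ref{thm:upper} with $\Delta=1/3$ gives the upper bound.

For the lower bound, let $\mathcal Y=\{0,\dots,K-1\}$ and let $Q_x$ be uniform at non-final
prompts. At final prompts let $Q_x=\mathrm{Bernoulli}(1/3)$ and $U_x=\mathrm{Bernoulli}(2/3)$,
and let the loss be the last answer. Then $B=3/2$ and $\kappa\le10$. Running one conversation and
reporting its last answer separates $Q$ from all the $P^h$ with $m$ queries. By
Theorem~\ref{thm:lower}, an $(r,n)$-evaluator that separates them must have $\xi\ge1/3$. This
forces $n\ge cN/r$.
\end{proof}

\begin{example}[The First Exponents]
For $r=1$ we have $a_j=3^j$. For $r=2$, the terms $a_1,a_2,\dots$ are the Jacobsthal numbers
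$3,5,11,21,\dots$. The exponent $(1-1/a_{m-r})/2$ of $K$ takes the following values.
\begin{center}
\begin{tabular}{cccccc}
\toprule
 & $m=2$ & $m=3$ & $m=4$ & $m=5$ & $m=6$\\
\midrule
$r=1$ & $1/3$ & $4/9$ & $13/27$ & $40/81$ & $121/243$\\
$r=2$ & & $1/3$ & $2/5$ & $5/11$ & $10/21$\\
$r=3$ & & & $1/3$ & $2/5$ & $3/7$\\
\bottomrule
\end{tabular}
\end{center}
For every fixed $m$, one missing round costs $\Theta((K\ln K)^{1/3})$ queries. If $r=1$ and
$m\ge1+\log_3\log_2K$, then $u\le2$. So $O(\log\log K)$ adaptive queries can be worth
$\Omega(\sqrt K)$ static ones.
\end{example}

\section{Extensions}

\subsection{Long Conversations}

The factor $m^C$ matters when $m$ is large. For a bounded number of rounds, the true dependence on
$m$ is linear up to logarithms.

\begin{theorem}[All Conversation Lengths]\label{thm:long}
For all $K\ge4$ and $1\le r<m$,
\[
 (r\ln(mK))^{-C}\le\frac{G(m,r,K)}{m\,K^{(1-1/a_{m-r})/2}}\le(r\ln(mK))^{C}.
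\]
\end{theorem}

\begin{proof}
Put $m_0=r+\lceil\log_2K\rceil$. If $m\le m_0$, the claim follows from Theorem~\ref{thm:gap}.
Suppose that $m>m_0$. Since $a_j\ge j$, the denominator lies between $m\sqrt{K/2}$ and
$m\sqrt K$. Lemma~\ref{lem:baseline} with $\Delta=1/3$ gives the upper bound.

For the lower bound, use the construction of Section~\ref{sec:lower} with $m_0$ turns. Its
parameter $N$ is at least $\sqrt{K/2}$. Let $Q$ be uniform on $K$ answers at non-final prompts.
At final prompts, let $Q$ always answer $0$ and $U$ always answer $1$. Take
$D=\lfloor m/m_0\rfloor$ disjoint copies of the prompt set. Let $\mathcal F$ consist of the models
that equal some $P^h$ on one copy and $Q$ on the others. One conversation in each copy separates
$Q$ from $\mathcal F$ with at most $m$ queries.

Suppose that an $(r,n)$-evaluator separates them. Under $Q$, some copy receives at most $n/D$
queries in expectation. We obtain an evaluator for that copy by simulating the other copies, and
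by stopping with an alarm before any batch that would bring the number of real queries above
$12n/D$. Its alarm probability is at most $1/3+1/12$ on $Q$ and at least $2/3$ on every $P^h$.
Theorem~\ref{thm:lower}, with $\kappa=\ln K$, now gives $12n/D\ge c\sqrt K/(r+\ln K)$. Hence
$n\ge c\,m\sqrt K/(r+\ln K)^2$.
\end{proof}

\subsection{Perfect Distinguishability}

The following is the standard argument that follows the path of safe answers. It shows that the
gap cannot appear under~\cite[Assumption~2.5]{sri}.

\begin{proposition}[No Gap for Perfectly Visible Triggers]\label{prop:perfect}
Suppose that for each $P\in\mathcal F$ and each $x$, the distributions $P_x$ and $Q_x$ are equal
or have disjoint supports. If an $(m,m)$-evaluator separates $Q$ from $\mathcal F$, then so does a
$(1,m)$-evaluator.
\end{proposition}

\begin{proof}
Simulate the given evaluator on $Q$, and submit its prompts to the model in one batch. Raise an
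alarm if the simulation did, or if a real answer lies outside the support of the reference. On $Q$
the alarm probability is unchanged. On $P\in\mathcal F$, the new evaluator is silent only if the
simulated run is silent and avoids $\{x:P_x\ne Q_x\}$. Such runs have the same probability under
$Q$ and $P$, so their total probability is at most $1/3$.
\end{proof}

In our construction, an active non-final prompt satisfies $\TV(P^h_x,Q_x)\ge1-1/u$, and we may
choose $U_x$ and $Q_x$ with disjoint supports. For fixed $m$, lowering the distance on triggers
from $1$ to $1-K^{-\Omega(1)}$ can therefore raise the static cost from $m$ to $\Omega(N/\ln K)$.

\section{Discussion}

\subsection{Regime Map}

Fix $m$ and an excess risk of $1/3$, and consider a known reference with $K$ answers.
\begin{itemize}
\item \textbf{$r\ge m$:} A constant number of complete conversations detects the excess.
\item \textbf{$r<m$ and $n=o(N)$:} On the worst instances, no choice of prompts gives more than a
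vanishing advantage.
\item \textbf{$r<m$ and $n\ge m^CN$:} Simulated prefixes, short real continuations and repeated
sampling detect the excess on every instance.
\end{itemize}

\subsection{Implications}

If answers have $b$ bits of min-entropy, omitting one turn of interaction can cost
$\Omega(2^{b/3})$ queries for fixed $m$. This holds even though the evaluator knows exactly how
the model will be used. For worst-case assurance, a few complete conversations can thus be worth
more than a very large collection of recorded or shortened ones.

\subsection{Limitations}

\begin{enumerate}
\item \textbf{Known reference.} The upper bound distinguishes one known model from all riskier
ones. It may reject other harmless models, and it does not estimate the risk of an arbitrary
model.
\item \textbf{Query cost only.} The keys are large random tables, and the matching evaluator
computes the functions $V_j$ exactly. We make no claim about running time or about what training
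produces.
\item \textbf{Constants.} The bounds match up to constant factors when $m$ is fixed, and up to
polylogarithmic factors when $r$ is at most polylogarithmic in $mK$.
\end{enumerate}

\subsection{Open Questions}

\begin{enumerate}
\item \textbf{A sampled reference.} What are the exponents if $Q$ is also a black box whose queries
are counted?
\item \textbf{Many rounds.} What is the order of $G(m,r,K)$ when $r$ is large and comparable to
$m$?
\item \textbf{Weak marks.} How does the gap change if every likelihood ratio $P_x(y)/Q_x(y)$ must
stay within a constant factor of $1$?
\end{enumerate}

\section{Conclusion}

Against an evaluator with fewer rounds than the conversation has turns, a model with high-entropy
answers can hide its entire excess risk without any secret in the deployment. For a known
reference with $K$ answers and fixed $m>r$, the worst-case cost of exposing it is
$\Theta\bigl(\sqrt K(\ln K/\sqrt K)^{1/a_{m-r}}\bigr)$ queries. The recurrence
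$a_j=a_{j-1}+2a_{j-r}$ gives both the marks of the hardest model and the thresholds of the
matching evaluator.

\begin{thebibliography}{99}

\bibitem{sri} V.~Srivastava. Fundamental limits of black-box safety evaluation:
Information-theoretic and computational barriers from latent context conditioning.
arXiv:2602.16984, 2026.

\bibitem{shihab} I.~F. Shihab, S.~Akter, and A.~Sharma. Auditing near-optimal policies can be
exponentially hard: Conditional query lower bounds via occupancy Rashomon capacity.
arXiv:2606.00414, 2026.

\bibitem{hwang} Y.~Hwang and B.~Seok. What response marginals miss: Adaptive query complexity of
functional backdoor recovery. arXiv:2610.07771, 2026.

\bibitem{semmelrock} H.~Semmelrock, R.~Staab, K.~Egashira, A.~Kudrinskii, M.~Baader, and
M.~Vechev. Self-activating LLM backdoors. arXiv:2612.10049, 2026.

\bibitem{zhang} Y.~Zhang, T.~Guan, L.~Lin, P.~Wang, J.~Wang, and Q.~Wen. The model plants the
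trigger: Answer-side backdoor attacks in multi-turn large language models. arXiv:2610.07723, 2026.

\bibitem{hasan} M.~N. Hasan and M.~A. Hossain. An empirical study of output-to-input loops for
black-box backdoor detection in fine-tuned open-weight LLMs. arXiv:2608.11348, 2026.

\bibitem{kirch} J.~Kirchenbauer, J.~Geiping, Y.~Wen, J.~Katz, I.~Miers, and T.~Goldstein. A
watermark for large language models. In \emph{ICML}, 2023.

\bibitem{gkvz} S.~Goldwasser, M.~P. Kim, V.~Vaikuntanathan, and O.~Zamir. Planting undetectable
backdoors in machine learning models. In \emph{FOCS}, 2022.

\bibitem{cgz} M.~Christ, S.~Gunn, and O.~Zamir. Undetectable watermarks for language models. In
\emph{COLT}, 2024.

\bibitem{hayashi} M.~Hayashi. Discrimination of two channels by adaptive methods and its
application to quantum system. \emph{IEEE Transactions on Information Theory}, 55(8), 2009.

\bibitem{bergh} B.~Bergh, N.~Datta, and R.~Salzmann. Composite classical and quantum channel
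discrimination. arXiv:2303.02016, 2023.

\bibitem{cg} C.~L. Canonne and T.~Gur. An adaptivity hierarchy theorem for property testing.
arXiv:1702.05678, 2017.

\bibitem{myers} S.~Myers. Black-box composition does not imply adaptive security. In
\emph{EUROCRYPT}, 2004.

\bibitem{patarin} J.~Patarin. The ``coefficients H'' technique. In \emph{Selected Areas in
Cryptography}, 2008.

\bibitem{ingster} Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing
Under Gaussian Models}. Springer, 2003.

\bibitem{goldreich} O.~Goldreich. \emph{Introduction to Property Testing}. Cambridge University
Press, 2017.

\bibitem{dk} I.~Diakonikolas and D.~M. Kane. A new approach for testing properties of discrete
distributions. In \emph{FOCS}, 2016.

\bibitem{dkw} C.~Daskalakis, G.~Kamath, and J.~Wright. Which distribution distances are
sublinearly testable? In \emph{SODA}, 2018. arXiv:1708.00002.

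\bibitem{jayram} T.~S. Jayram. Hellinger strikes back: A note on the multi-party information
complexity of AND. In \emph{APPROX-RANDOM}, 2009.

\bibitem{dp} C.~Daskalakis and Q.~Pan. Square Hellinger subadditivity for Bayesian networks and its
applications to identity testing. In \emph{COLT}, 2017. arXiv:1612.03164.

\end{thebibliography}

\end{document}
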